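\documentclass[a4paper,fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\title{Causality and pathwise uniqueness of\\ quantile double autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A double autoregressive model can be strictly stationary even when its autoregressive part is explosive. However, the existing results on this region describe only the law of a Markov chain, and do not say whether the series is determined by its innovations. This paper answers the question for quantile double autoregressions of any order with symmetric coefficient functions. Whenever the model is stable at infinity, its stationary solution is a function of the present and past innovations, and initial values are forgotten geometrically fast. The solution is unique among all stationary solutions, including those that may depend on future innovations. Under regularity conditions on the densities, this covers the entire stationarity region. The proof replaces contraction by B\'ezout's inequality, and it also applies to multivariate models. As a consequence, the residuals alone detect every stationary misspecification, with no moment condition on the data. Two examples show that a geometrically ergodic model without symmetry may have no causal solution at all.
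\end{abstract}

\section{Introduction}

Since Engle (1982) and Bollerslev (1986), conditional heteroscedastic models have been defined by stochastic recursions, and their theory starts from a strictly stationary solution. For generalized autoregressive conditional heteroscedastic (GARCH) models this step is well understood, because the squared process obeys a linear recursion. A solution exists exactly when a Lyapunov exponent is negative. It is then unique and \emph{causal}, that is, a function of the present and past innovations (Bougerol and Picard, 1992). No such linearization is available for the double autoregressive (AR) model of Ling (2004, 2007),
\begin{equation}\label{dar}
y_t=\sum_{j=1}^p\phi_jy_{t-j}+\varepsilon_t\sqrt{\omega+\sum_{j=1}^p\beta_jy_{t-j}^2},
\end{equation}
where $\omega>0$, $\beta_j\geq0$, and $\{\varepsilon_t\}$ are independent and identically distributed ($i.i.d.$). A main attraction of this model is its large stationarity region, which for $p=1$ contains points with $|\phi_1|>1$ (Borkovec and Kl\"uppelberg, 2001). Zhu and Li (2022) kept this feature while letting the coefficients vary with the quantile level. Their quantile double autoregression is
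\begin{equation}\label{qdar}
y_t=\sum_{j=1}^p\phi_j(u_t)y_{t-j}+S_{\rm Q}\Big(b(u_t)+\sum_{j=1}^p\beta_j(u_t)y_{t-j}^2\Big),
\end{equation}
where $S_{\rm Q}(x)=\sqrt{|x|}\sgn(x)$ and $\{u_t\}$ are $i.i.d.$ uniform on $(0,1)$.

The stationarity of both models has been studied through their transition probabilities; see Cline and Pu (2004), Ling (2007) and Zhu and Li (2022). This approach gives a unique invariant law. It does not show that the series is a function of its innovations, or that two series driven by the same innovations agree. Wiener (1958) asked for such a representation in general, and it can fail (Rosenblatt, 2009). It is the starting point of the functional dependence measure of Wu (2005); see Doukhan and Truquet (2026) for a recent study of this measure and of synchronous coupling in ergodic autoregressions.

The usual route to causality is contraction (Diaconis and Freedman, 1999; Wu and Shao, 2004; Doukhan and Wintenberger, 2008). For model \eqref{dar} with $p=1$, the one-step criterion is $E\ln(|\phi_1|+|\varepsilon_t|\sqrt{\beta_1})<0$. It excludes every point with $|\phi_1|\geq1$, and hence the very part of the parameter space for which the model is known. General criteria for synchronization by noise (Flandoli, Gess and Scheutzow, 2017; Newman, 2018) assume local stability of trajectories, which is itself unknown here. Our main contribution is as follows.
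\begin{itemize}
\item[(a)] For symmetric models of any order, Section \ref{sec:main} shows that stability at infinity implies causality, geometric moment contraction, and pathwise uniqueness among all stationary solutions. No contraction, local stability or density is assumed. As far as we know, this is new even for the Gaussian model \eqref{dar} with $p=1$ and $|\phi_1|>1$. The proof rests on a count of solutions of quadratic equations, and Section \ref{sec:multi} applies it to multivariate and GARCH-type models.
\end{itemize}

It is natural to ask whether any stationary model is left out. For Gaussian innovations, Ling (2007) found the exact stationarity region of \eqref{dar} through a random coefficient model with the same transition law. For other innovations, Cline and Pu (2004) gave a sharp criterion for geometric ergodicity in terms of a nonzero Lyapunov exponent. For model \eqref{qdar}, Zhu and Li (2022) gave a sufficient condition.
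\begin{itemize}
\item[(b)] Under regularity conditions on the densities, Section \ref{sec:main} also shows that the condition in (a) is necessary for stationarity of the Markov chain, with the boundary case included. Symmetric double autoregressions thus have the same three properties as GARCH models: an exact stationarity condition, uniqueness and causality.
\end{itemize}

Pathwise uniqueness also matters for model checking. A common practice is to test whether the probability integral transforms of the data are $i.i.d.$ uniform; see Diebold, Gunther and Tay (1998), Hong and Li (2005) and Kheifets (2015). Any stationary solution of the model equation passes such a test, including one that depends on future innovations and therefore has the wrong conditional law.
\begin{itemize}
\item[(c)] Section \ref{sec:check} deduces from (a) that, for stable symmetric models, $i.i.d.$ uniform residuals are equivalent to correct specification. Section \ref{sec:ex} shows that symmetry cannot be removed from (a), either for model \eqref{dar} or for model \eqref{qdar} with finite moments of all orders.
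\end{itemize}

Section \ref{sec:end} concludes, and the proofs are collected in the Appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, $x^{\pm}=\max(\pm x,0)$, and $I(\cdot)$ for the indicator function. The Lebesgue measure of a set $D$ is $|D|$, and $\mathcal H^d$ is the $d$-dimensional Hausdorff measure.

\section{Symmetric quantile double autoregression}\label{sec:main}

For $x\in\R^p$, let
\[
q(\tau,x)=\sum_{j=1}^p\phi_j(\tau)x_j+S_{\rm Q}\Big(b(\tau)+\sum_{j=1}^p\beta_j(\tau)x_j^2\Big),
\]
and let $q^\infty(\tau,x)$ be the same expression with $b(\tau)$ removed. With $\bm y_t=(y_t,\ldots,y_{t-p+1})'$, model \eqref{qdar} reads $\bm y_t=G_t(\bm y_{t-1})$, where $G_t(x)=(q(u_t,x),x_1,\ldots,x_{p-1})'$. Define $G_t^\infty$ from $q^\infty$ in the same way, and put
\[
\Phi_{s,t}=G_t\circ\cdots\circ G_{s+1},\qquad \Phi_n=\Phi_{0,n},\qquad \Psi_n=G_n^\infty\circ\cdots\circ G_1^\infty .
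\]
The map $\Psi_n$ is positively homogeneous, and it describes the model at large values. Its growth rate is
\begin{equation}\label{gamma}
\gamma=\inf_{n\geq1}\frac1n\sup_{\|v\|=1}E\ln\|\Psi_n(v)\|,
\end{equation}
and we say that the model is \emph{stable at infinity} if $\gamma<0$.

A \emph{stationary solution} is a strictly stationary process $\{(y_t,u_t),t\in\mathbb Z\}$, on any probability space, such that $\{u_t\}$ are $i.i.d.$ uniform and \eqref{qdar} holds. It is \emph{nonanticipative} if $\{u_s,s>t\}$ is independent of $\{(y_s,u_s),s\leq t\}$, and \emph{causal} if $y_t$ is a measurable function of $\{u_s,s\leq t\}$. Nonanticipative solutions correspond to invariant laws of the Markov chain, and causal solutions are nonanticipative. For a causal solution, let $\{y_t^*\}$ be the series obtained when $\{u_s,s\leq0\}$ is replaced by an independent copy.

\begin{assum}\label{a1}
For almost all $\tau\in(1/2,1)$ and all $1\leq j\leq p$,
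\[
\phi_j(\tau)=\phi_j(1-\tau),\qquad b(\tau)=-b(1-\tau)>0,\qquad \beta_j(\tau)=-\beta_j(1-\tau)\geq0 .
\]
Moreover, $\phi_j$, $|b|^{1/2}$ and $\beta_j/|b|^{1/2}$ belong to $L^{\kappa_0}(0,1)$ for some $0<\kappa_0\leq1$.
\end{assum}

\begin{remark}
Model \eqref{dar} satisfies Assumption \ref{a1} if $\varepsilon_t$ is symmetric, has no atom at zero, and has a finite moment of some positive order. In model \eqref{qdar}, the two inequalities follow from the three equalities whenever $q(\cdot,x)$ is strictly increasing for every $x$. All coefficients may vary with $\tau$, and the conditional law of $y_t$ need not be symmetric. An example is $q(\tau,x)=(\phi+c|z_\tau|)x+z_\tau\sqrt{1+x^2}$ with $0<|c|<1$, where $z_\tau$ is the standard normal quantile.
\end{remark}

\begin{thm}\label{t1}
Suppose that Assumption \ref{a1} holds and $\gamma<0$.
\begin{itemize}
\item[(i)] The limit $\bm y_t=\lim_{n\to\infty}\Phi_{t-n,t}(0)$ exists almost surely. It defines a causal stationary solution, and $E\|\bm y_t\|^\kappa<\infty$ for some $\kappa>0$.
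\item[(ii)] Every stationary solution, nonanticipative or not, is almost surely equal to this limit.
\item[(iii)] There is a $\varrho\in(0,1)$ such that, for each $x$, $\|\Phi_n(x)-\bm y_n\|=O(\varrho^n)$ almost surely. If $0<\delta<\delta'$ and $E\|\bm y_t\|^{\delta'}<\infty$, then $E\|\bm y_n-\bm y_n^*\|^\delta\to0$ at a geometric rate.
\end{itemize}
\end{thm}

The last statement is the geometric moment contraction of Wu and Shao (2004), and it holds at every order below the tail index. When $p=1$, symmetry gives $\gamma=E\ln|\phi_1(u_t)+S_{\rm Q}(\beta_1(u_t))|$. For model \eqref{dar}, the contraction condition $E\ln(|\phi_1|+|\varepsilon_t|\sqrt{\beta_1})<0$ is therefore replaced by the familiar stationarity condition $E\ln|\phi_1+\varepsilon_t\sqrt{\beta_1}|<0$.

\begin{remark}
The idea of the proof is as follows. Given $|u_t-1/2|$, the two possible values of $y_t$ are the roots of one quadratic equation. The $2^n$ equally likely paths of length $n$ thus lie on $n$ quadrics, whose B\'ezout number is also $2^n$. Hence the graph of $\Phi_n$ meets an affine subspace of complementary dimension transversally at most once on average, as if $\Phi_n$ were linear. Stability at infinity already forces one intersection with high probability, and this leaves almost no room for the graph to oscillate. A second stationary solution would force a piece of the graph that is too large to fit.

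The use of degree to bound volume growth goes back to Gromov (2003). For random maps of an interval, Brofferio, Oppelmayer and Szarek (2024) studied unique ergodicity under the related assumption that a point has at most one preimage on average.
\end{remark}

We next show that the condition $\gamma<0$ cannot be weakened.

\begin{assum}\label{a2}
The variable $q(u_t,x)$ has a density $f(y|x)$ which is positive and continuous on $\R\times\R^p$.
\end{assum}
\begin{assum}\label{a3}
The variable $q^\infty(u_t,v)$ has a density $f^\infty(y|v)$ which is bounded, positive and continuous on $\R\times\{v:\|v\|=1\}$.
\end{assum}

\begin{thm}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, model \eqref{qdar} has a nonanticipative stationary solution with $E\ln^+|y_t|<\infty$ if and only if $\gamma<0$. If Assumption \ref{a3} also holds, the equivalence is true without the moment requirement.
\end{thm}

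For model \eqref{dar}, both densities are location-scale transforms of the density of $\varepsilon_t$. The next result is then immediate, and it covers normal and Student's $t$ innovations.

\begin{cor}\label{c1}
Suppose that $\beta_1,\ldots,\beta_p>0$, and that $\varepsilon_t$ has a symmetric, bounded, positive and continuous density with a finite moment of some positive order. Then model \eqref{dar} has a nonanticipative stationary solution if and only if $\gamma<0$. In that case the solution is causal, it is the only stationary solution, and it satisfies Theorem \ref{t1}(iii).
\end{cor}

\section{Multivariate and GARCH-type models}\label{sec:multi}

The proof of Theorem \ref{t1} needs only that each square root carries its own fair sign. Consider the recursion $\bm y_t=G_t(\bm y_{t-1})$ in $\R^d$ with
\begin{equation}\label{gen}
G_t(x)=\mu_t+A_tx+\sum_{j=1}^N\xi_{jt}\,e_{jt}\sqrt{1+x'B_{jt}x},
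\end{equation}
where $\mu_t$ and $e_{jt}$ are vectors, $A_t$ is a matrix, and $B_{jt}$ is a positive semidefinite matrix. Let $G_t^\infty(x)=A_tx+\sum_j\xi_{jt}e_{jt}\sqrt{x'B_{jt}x}$ and
\[
L_t=1+\|\mu_t\|+\|A_t\|+\sum_{j=1}^N\|e_{jt}\|(1+\|B_{jt}\|).
\]
The definitions of Section \ref{sec:main} carry over, with the coefficients and signs at time $t$ in the role of $u_t$.

\begin{assum}\label{a4}
The arrays $(\mu_t,A_t,e_{jt},B_{jt};1\leq j\leq N)$ are $i.i.d.$ over $t$, and $EL_t^{\kappa_0}<\infty$ for some $0<\kappa_0\leq1$. The signs $\xi_{jt}$ are $i.i.d.$ uniform on $\{-1,1\}$ and independent of these arrays.
\end{assum}

\begin{thm}\label{t3}
If Assumption \ref{a4} holds and $\gamma<0$, then statements (i)--(iii) of Theorem \ref{t1} hold for model \eqref{gen}.
\end{thm}

\begin{remark}
Zhu and Li (2022, Section 7) proposed a multivariate version of \eqref{qdar} driven by uniform variables $u_{1t},\ldots,u_{Nt}$. It has the form \eqref{gen} if each equation satisfies Assumption \ref{a1} and the joint law of these variables is invariant under each reflection $u_{jt}\mapsto1-u_{jt}$. Theorem \ref{t3} also covers
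\[
y_t=\mu+\phi y_{t-1}+\varepsilon_t\sigma_t,\qquad \sigma_t^2=\omega+\alpha y_{t-1}^2+\beta\sigma_{t-1}^2,
\]
with $\varepsilon_t$ as in Remark 1, by taking $(y_t,\sgn(\varepsilon_t)\sigma_t)'$ as the state.
\end{remark}

\section{Diagnostic checking based on residuals}\label{sec:check}

In this section $\{y_t\}$ is an arbitrary strictly stationary series, $\mathcal F_t=\sigma(y_s,s\leq t)$, and $q$ is a given candidate model. The model is correct if $q(\tau,\bm y_{t-1})$ is the $\tau$th quantile of $y_t$ given $\mathcal F_{t-1}$ for all $\tau$. Let $F(\cdot|x)$ be the distribution function with quantile function $q(\cdot,x)$, and define the residuals $\widetilde u_t=F(y_t|\bm y_{t-1})$. We combine their empirical distributions of all orders into
\[
T_n=\sum_{k=1}^\infty2^{-k}\int_{[0,1]^k}\Big|\frac1n\sum_{t=0}^{n-k}\prod_{j=1}^kI(\widetilde u_{t+j}\leq\tau_j)-\prod_{j=1}^k\tau_j\Big|\,d\tau_1\cdots d\tau_k .
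\]
Statistics of this type were studied by Kheifets (2015), who proved consistency against alternatives that disturb the joint law of the residuals. The following result shows that every stationary alternative does so.

\begin{cor}\label{c2}
Suppose that the candidate model satisfies the conditions of Theorem \ref{t1}, and that $q(\cdot,x)$ is continuous and strictly increasing for every $x$. Then the model is correct if and only if $\{\widetilde u_t\}$ are $i.i.d.$ uniform. If $\{y_t\}$ is also ergodic, then $T_n$ converges in probability to a constant, which is zero if and only if the model is correct.
\end{cor}

The null law of $T_n$ can be simulated from uniform variables. The resulting test is valid at each sample size, and it is consistent against all stationary ergodic alternatives, however heavy their tails.

\begin{remark}
Replacing $\widetilde u_t$ by estimated residuals $\widehat u_t$ changes $T_n$ by at most $2n^{-1}\sum_{t=1}^n|\widehat u_t-\widetilde u_t|$. The limit is therefore unchanged when this average tends to zero, although the critical values must then account for the estimation.
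\end{remark}

\section{Two asymmetric examples}\label{sec:ex}

Without symmetry, Theorem \ref{t1} already fails at order one. The first example is a classical double AR model with skewed innovations. The second is
\begin{equation}\label{ex2}
y_t=(1-\sigma^{-1})y_{t-1}+\sigma Z_t^+\Big(\sqrt{1+y_{t-1}^2}-y_{t-1}\Big)-\sigma Z_t^-,
\end{equation}
where $\{Z_t\}$ are $i.i.d.$ standard normal. This is model \eqref{qdar} with the continuous coefficient functions $\phi_1(\tau)=1-\sigma^{-1}-\sigma z_\tau^+$, $b(\tau)=\sigma^2z_\tau|z_\tau|$ and $\beta_1(\tau)=(\sigma z_\tau^+)^2$. Its conditional quantiles are strictly increasing in $\tau$.

\begin{thm}\label{t4}
Each of the following models has $\gamma<0$ and is geometrically ergodic. Nevertheless, it has no causal stationary solution, and it has two distinct stationary solutions driven by the same innovations.
\begin{itemize}
\item[(i)] Model \eqref{dar} with $p=1$ and any given $\phi_1>1$, for suitable $\omega=\beta_1>0$ and a suitable innovation law with mean zero, variance one, finite moments of all orders, and a smooth positive density.
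\item[(ii)] Model \eqref{ex2} with $\sigma$ sufficiently large. Its invariant law has finite moments of all orders.
\end{itemize}
\end{thm}

\section{Conclusion and discussion}\label{sec:end}

This paper shows that a symmetric quantile double autoregression which is stable at infinity is determined by its present and past innovations. Under regularity conditions, this holds wherever the Markov chain has an invariant law. Results based on causal representations and geometric moment contraction thus become available on the enlarged parameter space, subject to their own moment conditions. Theorem \ref{t4} shows that these properties cannot be inferred from ergodicity when the coefficient functions are unrestricted.

Three questions remain open. We have no explicit description of the asymmetric models that are causal. We have not determined whether anticipative solutions can exist when $\gamma\geq0$ under the conditions of Theorem \ref{t2}. Finally, we make no claim that the rate $\varrho$ given by the proof is optimal.

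\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\section*{Appendix: Technical proofs}

We first prove the theorems and Corollary \ref{c2}, and then the five lemmas on which they rely. The letter $C$ denotes a finite constant whose value may change.

Under Assumption \ref{a1}, model \eqref{qdar} is a special case of \eqref{gen} with $d=p$, $N=1$ and $\mu_t=0$. Indeed, $\bar u_t=\max(u_t,1-u_t)$ is independent of $\xi_{1t}=\sgn(u_t-1/2)$. Take $A_t$ to be the companion matrix of the $\phi_j(\bar u_t)$, $e_{1t}=(\sqrt{b(\bar u_t)},0,\ldots,0)'$ and $B_{1t}=\mathrm{diag}\{\beta_j(\bar u_t)/b(\bar u_t)\}$. Then Assumption \ref{a4} holds.

The gradient and Hessian of $\sqrt{1+x'Bx}$ have norms at most $\|B\|^{1/2}$ and $\|B\|$. Hence $G_t$ and its derivative $DG_t$ are Lipschitz with constant $L_t$, as is $G_t^\infty$, and $\|G_t(x)-G_t^\infty(x)\|\leq L_t$. By induction,
\begin{equation}\label{diff}
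\sup_x\|\Phi_n(x)-\Psi_n(x)\|\leq nL_1\cdots L_n .
\end{equation}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t3}]
It suffices to prove Theorem \ref{t3}. Let $\kappa$, $\varrho$ and $c$ be as in Lemma \ref{l3}.

(i) We have $\Phi_{-n-1,0}(0)=\Phi_{-n,0}(G_{-n}(0))$, where $G_{-n}(0)$ is independent of $\Phi_{-n,0}$ and has norm at most $L_{-n}$. Lemma \ref{l3}(ii) gives
\[
P\{\|\Phi_{-n-1,0}(0)-\Phi_{-n,0}(0)\|>\varrho^n\}\leq C\varrho^{\kappa n}.
\]
The limit therefore exists by the Borel--Cantelli lemma. It is causal and stationary, and it solves the recursion because $G_t$ is continuous. Its $\kappa$th moment is finite by Lemma \ref{l3}(i) and Fatou's lemma.

(ii) Let $\{\bm x_t\}$ be any stationary solution. Apply Lemmas \ref{l4} and \ref{l5} to it with $\eta=c/(20d)$, and fix $\delta>0$ and $T>1$. Suppose that the event $\mathcal A_n$ of Lemma \ref{l4} occurs, that $\|\bm x_0\|,\|\bm x_n\|\leq T-1$, and that $\|\bm x_n-\Phi_n(0)\|>\delta$. For large $n$, the piece of graph in Lemma \ref{l5} then lies in the set $\mathcal B_n(T)$ of Lemma \ref{l3}, so that $\mathcal H^d(\mathcal B_n(T))\geq e^{-cn/2}$. By Lemma \ref{l3}(iii) and Markov's inequality,
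\[
P\{\|\bm x_n-\Phi_n(0)\|>\delta\}\leq P(\mathcal A_n^c)+2P(\|\bm x_0\|>T-1)+C_Te^{-cn/2}.
\]
By joint stationarity, the left side equals $P\{\|\bm x_0-\Phi_{-n,0}(0)\|>\delta\}$. Let $n\to\infty$ along a subsequence on which $P(\mathcal A_n^c)\to0$, and then let $T\to\infty$. Along this subsequence $\Phi_{-n,0}(0)\to\bm x_0$ in probability. Hence $\bm x_0$ is the limit in (i), and the same holds at every time.

(iii) Apply Lemma \ref{l3}(ii) at $x$, $\bm y_0$ and $\bm y_0^*$. The last two are independent of $\Phi_n$ and have a finite $\kappa$th moment. Thus each of $\|\Phi_n(x)-\bm y_n\|$ and $\|\bm y_n-\bm y_n^*\|$ exceeds $2\varrho^n$ with probability $O(\varrho^{\kappa n})$. The first claim follows from the Borel--Cantelli lemma. For the second, H\"older's inequality gives
\[
E\|\bm y_n-\bm y_n^*\|^\delta\leq(2\varrho^n)^\delta+C\varrho^{\kappa n(1-\delta/\delta')}.\qedhere
\]
\end{proof}

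\begin{proof}[Proof of Theorem \ref{t2}]
Sufficiency follows from Theorem \ref{t1}. Conversely, let $\pi$ be the law of $\bm y_t$ for a nonanticipative stationary solution. By Assumption \ref{a2}, the $p$-step transition density is positive and continuous. Hence $\pi$ has a positive lower semicontinuous density, which is bounded away from zero on bounded sets. The chain is also irreducible and aperiodic, so the law of $\Phi_n(z)$ converges to $\pi$ in total variation for $\pi$-almost all $z$ (Meyn and Tweedie, 2009, Chapter 13).

Let $X$ be uniform on the unit ball and independent of the innovations. Applying Lemma \ref{l2}(i) to each coordinate and averaging over $x=X$, we obtain, for every unit vector $v$,
\begin{equation}\label{dom}
P\{\|\Psi_n(v)\|>2\sqrt p\,R/M\}\leq3p\sum_{\pm}P\{\|\Phi_n(X\pm Mv)\|>R\}.
\end{equation}
The law of $X\pm Mv$ is at most $C_M\pi$, where $C_M$ does not depend on $v$. By dominated convergence, the right side of \eqref{dom} tends to $6p\,\pi(\|z\|>R)$ uniformly in $v$. Taking $M=R^2$ with $R$ large gives
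\begin{equation}\label{zero}
\sup_{\|v\|=1}P\{\|\Psi_n(v)\|>\delta\}\to0\quad\text{for every }\delta>0 .
\end{equation}
For $M=1$, the right side of \eqref{dom} is at most $6pC_1\pi(\|z\|>R)$ for all $n$, by invariance. If $E\ln^+|y_t|<\infty$, then $E\ln^+\|\Psi_n(v)\|$ is therefore bounded in $n$ and $v$. Together with \eqref{zero}, this yields $\sup_vE\ln\|\Psi_n(v)\|\to-\infty$, and so $\gamma<0$.

Now use Assumption \ref{a3} in place of the moment condition. The directions $v_n=\Psi_n(v_0)/\|\Psi_n(v_0)\|$ form a Markov chain on the sphere, as in Cline and Pu (2004). By homogeneity and continuity, the density of $\Psi_p(v)$ is bounded away from zero on $[1,2]^p$, uniformly in $v$. This chain thus satisfies Doeblin's condition. Denote its transition operator by $\mathcal P$ and its invariant law by $\nu$.

Since $f^\infty$ is bounded and $\|\Psi_1(v)\|\leq L_1$, we have $\sup_vE(\ln\|\Psi_1(v)\|)^2<\infty$. The functions $h(v)=E\ln\|\Psi_1(v)\|$ and $w=\sum_{k\geq0}\mathcal P^k(h-\nu(h))$ are then bounded, and
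\[
\ln\|\Psi_n(v_0)\|=n\nu(h)+M_n+w(v_0)-w(v_n),
\]
where $M_n$ is a martingale with mean zero. Taking expectations shows that $\gamma\leq\nu(h)$. When $v_0$ has law $\nu$, the differences of $M_n$ are stationary, ergodic and square integrable. Either they vanish, or $M_n/\sqrt n$ has a nondegenerate centered normal limit (Billingsley, 1961). In both cases $\liminf_nP(M_n\geq0)\geq1/2$. Hence $\nu(h)\geq0$ would contradict \eqref{zero}, and $\gamma<0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
If the model is correct, then $\widetilde u_t$ is uniform given $\mathcal F_{t-1}$, so the residuals are $i.i.d.$ uniform. Conversely, suppose that they are $i.i.d.$ uniform. Then $\widetilde u_t\in(0,1)$ and $y_t=q(\widetilde u_t,\bm y_{t-1})$ almost surely, so $\{(y_t,\widetilde u_t)\}$ is a stationary solution. It is causal by Theorem \ref{t1}(ii). Thus $\widetilde u_t$ is independent of $\mathcal F_{t-1}$, and the model is correct.

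By the ergodic theorem and dominated convergence, $T_n$ tends in $L^1$ to
\[
\sum_{k\geq1}2^{-k}\int_{[0,1]^k}|P(\widetilde u_1\leq\tau_1,\ldots,\widetilde u_k\leq\tau_k)-\tau_1\cdots\tau_k|\,d\tau_1\cdots d\tau_k .
\]
This vanishes exactly when the residuals are $i.i.d.$ uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Both models have the form $y_t=\alpha_ty_{t-1}+\zeta_t\sqrt{1+y_{t-1}^2}+\mu_t$, with $i.i.d.$ coefficient vectors having all moments. Put
\[
c(y)=\frac{y}{\sqrt{1+y^2}},\qquad \ell(r)=E\ln|\alpha_t+\zeta_tr|\ \ (|r|\leq1),\qquad \lambda=\int\ell(c(y))\,\pi(dy),
\]
where $\pi$ is an invariant law. We start with three general observations.

\emph{Ergodicity.} The vector $(E|\Psi_n(1)|^\kappa,E|\Psi_n(-1)|^\kappa)'$ equals $\mathcal M^n(1,1)'$, where
\[
\mathcal M=\begin{pmatrix}E[(\alpha_t+\zeta_t)^+]^\kappa&E[(\alpha_t+\zeta_t)^-]^\kappa\\ E[(\alpha_t-\zeta_t)^-]^\kappa&E[(\alpha_t-\zeta_t)^+]^\kappa\end{pmatrix}
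\]
and the powers are taken inside the expectations. Suppose that $\mathcal M$ has spectral radius less than one. Then $\gamma<0$ by Jensen's inequality, and $\mathcal Mw<w$ for some positive vector $w$. The function $V(y)=w_1(y^+)^\kappa+w_2(y^-)^\kappa$ satisfies
\begin{equation}\label{driftV}
EV(G_t(y))\leq\rho V(y)+C\quad\text{for some }\rho<1,
\end{equation}
so every invariant law has $\int Vd\pi\leq C/(1-\rho)$. If the transition density is bounded away from zero on compact subsets of $\R^2$, as it is in both final models, then \eqref{driftV} gives geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1).

\emph{Integrability.} If $W$ has a density $g$ with $|x|g(x)\leq B$, then
\begin{equation}\label{ui}
P(|1+zW|\leq\delta)\leq B\ln\frac{1+\delta}{1-\delta}\quad\text{for all }z\in\R\text{ and }0<\delta<1 .
\end{equation}
Thus $\ln^-|1+zW|$ has a second moment bounded uniformly in $z$. In the models below, this makes $\ell$ finite and continuous.

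\emph{A positive $\lambda$ excludes causality.} Suppose that a causal solution exists, and let $\Delta_n=y_n-y_n^*$. Since $y_0$ can be approximated in probability by functions of finitely many innovations, $\Delta_n\to0$ in probability. By the mean value theorem, $\Delta_{n+1}=(\alpha_{n+1}+\zeta_{n+1}r_n)\Delta_n$, where $r_n\in[-1,1]$ is a function of $(y_n,y_n^*)$ and $|r_n-c(y_n)|\leq|\Delta_n|$. The event $D=\{|\Delta_0|>1\}$ has positive probability. The continuity of $\ell$ and the $L^1$ ergodic theorem give
\[
E[I(D)\ln|\Delta_n|]\geq\sum_{t=0}^{n-1}E[I(D)\ell(r_t)]=n\lambda P(D)+o(n).
\]
Since $E\ln^+|\Delta_n|$ is bounded, $\lambda\leq0$.

If there is no causal solution, take two copies of the nonanticipative solution that are conditionally independent given all innovations. Were they almost surely equal, $y_0$ would be a function of the innovations. Being nonanticipative, it would then be causal. Hence the copies are distinct. It remains to verify the spectral condition and $\lambda>0$ in each case.

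(i) Write $\phi=\phi_1$, and fix $a$ with $\phi-1<a<\sqrt{\phi^2-1}$. Take $\alpha_t=\phi$ and $\mu_t=0$. For the moment, let $\zeta_t=-a$ with probability $1-\theta$, and let $\zeta_t$ be uniform on $[J,2J]$ otherwise; we call the latter event a jump. The choice $J=2a(1-\theta)/(3\theta)$ gives $E\zeta_t=0$. We take $\theta$ small, so that $J>\phi$.

The matrix $\mathcal M$ is triangular, with diagonal entries $E(\phi+\zeta_t)^\kappa$ and $(1-\theta)(\phi+a)^\kappa$. As $\theta\to0$, $E\ln(\phi+\zeta_t)\to\ln(\phi-a)<0$. For each small $\theta$, both entries are therefore less than one when $\kappa$ is small.

Consider any stationary version of this chain, and write $y_t=\sinh s_t$. Since $E|s_t|<\infty$,
\[
\lambda=EY,\qquad Y=\ln\frac{|\phi+\zeta_1\tanh s_0|\cosh s_0}{\cosh s_1}=\frac12\ln\Big(1+\frac{\phi^2-\zeta_1^2-1}{\cosh^2s_1}\Big).
\]
Here $e^Y=|\partial s_1/\partial s_0|$, and we used $(\phi\cosh s_0+\zeta_1\sinh s_0)^2=y_1^2+\phi^2-\zeta_1^2$. Without a jump, $Y>0$ and $s_1$ increases with $s_0$. Hence $s_0-s_1$ lies between its limits at $s_0=\pm\infty$, namely $d_0=-\ln(\phi-a)>0$ and $d_1=\ln(\phi+a)$. Between two jumps the chain thus spends at most $2S/d_0+1$ steps in $[-S,S]$, so
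\begin{equation}\label{occ}
P(|s_0|\leq S)\leq\theta(2S/d_0+1).
\end{equation}
At a jump, $s_1>0$ and $\cosh s_1\leq(1+\phi+\zeta_1)\cosh s_0$, whence $|s_1|-|s_0|\leq C\ln J$. The identity $E|s_1|=E|s_0|$ now yields
\[
d_0P(s_0>d_1)\leq d_1P(s_0\leq d_1)+C\theta\ln J .
\]
With \eqref{occ}, this shows that $P(s_0<0)$ is bounded away from zero as $\theta\to0$. By stationarity,
\[
P(s_1<0\leq s_0)=P(s_0<0\leq s_1)=\theta P(s_0<0).
\]
On the first of these events there is no jump and $|s_1|\leq d_1$. The steps without a jump therefore contribute at least $c_0\theta$ to $EY$, where $c_0>0$ depends only on $\phi$ and $a$.

At a jump, $Y\geq\ln|\phi+\zeta_1\tanh s_0|-\ln(1+\phi+\zeta_1)$. If $|s_0|>\ln J$, then $|\tanh s_0|\geq1-2J^{-2}$ and $Y\geq-C/J$. Otherwise, \eqref{ui} shows that the conditional mean of $Y$ is at least $-C\ln J$. Using \eqref{occ} with $S=\ln J$, we get
\[
\lambda\geq c_0\theta-C\theta\{J^{-1}+\theta(\ln J)^2\}\geq c_0\theta/2
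\]
for every invariant law, once $\theta$ is small. Fix such a $\theta$.

Finally, replace $\zeta_t$ by $\zeta_t+hZ_t$, with independent standard normal $Z_t$. The matrix $\mathcal M$ is continuous in $h$, so \eqref{driftV} holds uniformly for small $h$. The invariant laws $\pi_h$ are thus tight. Their limit points as $h\to0$ are invariant for $h=0$, because the recursion is jointly continuous in $h$ and $y$. Applying \eqref{ui} separately with and without a jump shows that $\ell$ is jointly continuous in $(h,r)$. Hence $\lambda>0$ for small $h>0$. Now set $\omega=\beta_1=\mathrm{var}(\zeta_t+hZ_t)$ and $\varepsilon_t=(\zeta_t+hZ_t)/\sqrt\omega$.

(ii) Let $\sigma\geq2$ and $\phi=1-\sigma^{-1}$. Here $\alpha_t+\zeta_t=\phi$ and $\alpha_t-\zeta_t\leq\phi$. Thus $\mathcal M$ is triangular with spectral radius $\phi^\kappa<1$ for every $\kappa>0$, and all moments are finite. We have
\[
\lambda=\ln\phi+\tfrac12Ek\big(\sigma[1-c(y_0)]/\phi\big),\qquad k(z)=E\ln\big|1-z|Z_t|\big| .
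\]
In the rest of the proof, constants do not depend on $\sigma$. By \eqref{ui}, $k\geq-C$. Since $|Z_t|$ has a bounded density, $k(z)\geq\ln z-C$ for $z\geq1$. Also $k(z)\geq-Cz$ for $z\geq0$, as is seen by splitting at $z|Z_t|=1/2$ and using \eqref{ui} with the Cauchy--Schwarz inequality.

The argument of $k$ is at least $\sigma$ if $y_0<0$, and at most $1/\sigma$ if $y_0>\sigma$. Put $P_-=P(y_0<0)$. Since $y_0\leq\sigma$ and $Z_1<-1$ imply $y_1<0$, we have $P(y_0\leq\sigma)\leq CP_-$. It follows that
\begin{equation}\label{lam2}
\lambda\geq P_-(\tfrac12\ln\sigma-C)-C/\sigma .
\end{equation}

To bound $P_-$ from below, note from \eqref{ex2} that
\[
y_1^-\leq y_0^-I(2\sigma Z_1<1)+(\sigma Z_1^--\phi y_0^+)^+ .
\]
The indicator has mean less than $2/3$. The last term has mean at most $\sigma P_-$, because the mean excess of a standard normal variable over a nonnegative level is less than one. Hence $Ey_0^-\leq3\sigma P_-$. Next, $Ey_1=Ey_0$ gives
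\[
E\Big(\sqrt{1+y_0^2}-y_0\Big)=1+\frac{Ey_0}{\sigma^2EZ_1^+}\geq1-Ey_0^- .
\]
Since $\sqrt{1+y^2}-y\leq\sigma^{-1}+I(y\leq\sigma)+2y^-$, we obtain $1\leq\sigma^{-1}+C\sigma P_-$. Thus $\sigma P_-$ is bounded away from zero, and \eqref{lam2} gives $\lambda>0$ for large $\sigma$.
\end{proof}

The five lemmas below concern model \eqref{gen} under Assumption \ref{a4}. Lemma \ref{l1} is the only place where symmetry is used directly. Lemmas \ref{l2} and \ref{l3} turn it into an upper bound on the volume of the graph of $\Phi_n$ away from the level $\Phi_n(0)$. Lemmas \ref{l4} and \ref{l5} give a lower bound on the volume near any stationary solution.

\begin{lemma}\label{l1}
Let $x(\cdot):\R^k\to\R^d$ be an affine map, $a$ a real number and $\Gamma$ a $k\times d$ matrix, all nonrandom. Put $H(s)=as-\Gamma\Phi_n(x(s))$. Then, for every Borel set $D\subset\R^k$,
\[
E\int_{\R^k}I\{H(s)\in D\}\,|\det DH(s)|\,ds\leq|D| .
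\]
\end{lemma}

\begin{proof}
By the area formula, the integral equals $\int_D\mathcal N(z)dz$, where $\mathcal N(z)$ is the number of solutions of $H(s)=z$ with $\det DH(s)\neq0$. It suffices to show that $E\mathcal N(z)\leq1$.

Condition on all coefficients except the signs. Introduce unknowns $w_{jt}$ for $1\leq j\leq N$ and $1\leq t\leq n$, and define affine functions of $(s,w)$ by $X_0=x(s)$ and $X_t=\mu_t+A_tX_{t-1}+\sum_je_{jt}w_{jt}$. Consider the system
\begin{equation}\label{sys}
w_{jt}^2-1-X_{t-1}'B_{jt}X_{t-1}=0\ \ \text{for all }j,t,\qquad as-\Gamma X_n=z .
\end{equation}
It has $nN$ quadratic and $k$ affine equations in $nN+k$ unknowns. A sign pattern $\xi$ and a solution $s$ counted by $\mathcal N(z)$ give a solution of \eqref{sys}, with $w_{jt}=\xi_{jt}(1+X_{t-1}'B_{jt}X_{t-1})^{1/2}$. Since $w_{jt}\neq0$, different pairs $(\xi,s)$ give different solutions.

At such a solution, the Jacobian of the quadratic equations with respect to $w$ is triangular, with nonzero diagonal entries $2w_{jt}$. Its Schur complement in the full Jacobian is $DH(s)$. The solution is therefore nonsingular, and hence isolated in $\mathbb C^{nN+k}$. B\'ezout's inequality states that a square polynomial system has at most as many isolated complex solutions as the product of its degrees (Fulton, 1998, Example 12.3.1). Thus the sum of $\mathcal N(z)$ over the $2^{nN}$ equally likely sign patterns is at most $2^{nN}$.
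\end{proof}

\begin{lemma}\label{l2}
Fix $x,v\in\R^d$ and $R,M>0$. Let $f(s)$ be a coordinate of $\Phi_n(x+sv)$, let $\psi$ be the same coordinate of $\Psi_n(v)$, and put $\epsilon=P\{\max(|f(M)|,|f(-M)|)>R\}$. Then
\begin{itemize}
\item[(i)] $P(|\psi|>2R/M)\leq3\epsilon$;
\item[(ii)] if $0<2K\leq R\leq M/2$, then $E\int_{-K}^K|f'(s)|I\{|f(s)|\leq K\}ds\leq8K(R/M+\epsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a=2R/M$ and $H(s)=as-f(s)$, and let $\chi$ be the indicator of $[-2K,2K]$, where $0<2K\leq R$. On the event $\mathcal E=\{\max(|f(M)|,|f(-M)|)\leq R\}$ we have $H(-M)\leq-2K$ and $H(M)\geq2K$. Hence $\int_{-M}^M\chi(H)(H')^+ds\geq4K$ on $\mathcal E$. Lemma \ref{l1} gives $E\int_\R\chi(H)|H'|ds\leq4K$. Subtracting,
\begin{equation}\label{budget}
E\int_{-M}^M\chi(H)(f'-a)^+ds+E\int_M^\infty\chi(H)|H'|ds\leq4K\epsilon .
\end{equation}
The same holds with $-f$ in place of $f$.

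By \eqref{diff}, $f(s)/s\to\psi$ as $s\to\infty$. On $\mathcal E\cap\{\psi>a\}$ we thus have $H(s)\to-\infty$, so the second integral in \eqref{budget} is at least $4K$. This event has probability at most $\epsilon$, and so does $\mathcal E\cap\{\psi<-a\}$. This proves (i).

In (ii) we have $a\leq1$, so $\chi(as\pm f(s))=1$ whenever $|s|\leq K$ and $|f(s)|\leq K$. The claim follows from \eqref{budget} and $|f'|\leq a+(f'-a)^++(-f'-a)^+$.
\end{proof}

\begin{lemma}\label{l3}
If $\gamma<0$, there are $\kappa\in(0,\kappa_0]$, $\varrho\in(0,1)$ and $c>0$ such that, for all large $n$,
\begin{itemize}
\item[(i)] $E\|\Phi_n(0)\|^\kappa\leq C$;
\item[(ii)] $P\{\|\Phi_n(x)-\Phi_n(0)\|>\varrho^n\}\leq C(1+\|x\|^\kappa)\varrho^{\kappa n}$ for all $x$;
\item[(iii)] for each fixed $T>1$, $E\mathcal H^d(\mathcal B_n(T))\leq C_Te^{-cn}$, where
\[
\mathcal B_n(T)=\{(x,\Phi_n(x)):\|x\|\leq T,\ \|\Phi_n(x)\|\leq T,\ \|\Phi_n(x)-\Phi_n(0)\|>\varrho^n\}.
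\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose $m$ with $\sup_{\|v\|=1}E\ln\|\Psi_m(v)\|<0$. For $\kappa\leq\kappa_0$, the function $(E\|\Psi_m(v)\|^\kappa)^{1/\kappa}$ is continuous in $v$, and it decreases to $\exp(E\ln\|\Psi_m(v)\|)<1$ as $\kappa\downarrow0$. By compactness of the sphere, $\rho_0=\sup_vE\|\Psi_m(v)\|^\kappa<1$ for some $\kappa$. From \eqref{diff}, $E\|\Phi_m(x)\|^\kappa\leq\rho_0\|x\|^\kappa+C$. Iteration gives
\begin{equation}\label{drift}
E\|\Phi_n(x)\|^\kappa\leq C(1+\rho^n\|x\|^\kappa)
\end{equation}
for some $\rho\in(0,1)$, and (i) follows.

Put $\varrho=\rho^{1/8}$, $K=\varrho^{-n}$, $R=K^{4/\kappa}$ and $M=R^2$, so that $\rho^nM^\kappa=1$. By \eqref{drift},
\begin{equation}\label{tail}
P\{\|\Phi_n(x)\|>z\}\leq Cz^{-\kappa}\quad\text{for }\|x\|\leq2M\text{ and }z>0 .
\end{equation}
For $\|x\|\leq M$ and $\|v\|=1$, Lemma \ref{l2} then applies with $\epsilon\leq CK^{-4}$, and it yields
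\begin{equation}\label{line}
E\int_{-K}^K|f'(s)|I\{|f(s)|\leq K\}ds\leq CK^{-3}.
\end{equation}
The integral is the total variation of $f$ truncated at $\pm K$. Apply this to each coordinate on the line through $0$ and $x$. With Markov's inequality and \eqref{tail}, we get
\begin{equation}\label{pair}
P\{\|\Phi_n(x)-\Phi_n(0)\|>1/K\}\leq CK^{-\kappa}\quad\text{for }\|x\|\leq K .
\end{equation}
This proves (ii), which is trivial for $\|x\|>K$.

For (iii), let $r=K^{\kappa/(2d)}$, $Q=[-r,r]^d$ and
\[
\mathcal G=\{x:\|\Phi_n(x)-\Phi_n(0)\|\leq1/K,\ \|D\Phi_n(x)\|\leq1/K\}.
\]
Integrating \eqref{line} over lines parallel to the axes gives
\[
E\int_Q\|D\Phi_n(x)\|I\{\|\Phi_n(x)\|\leq K\}dx\leq Cr^{d-1}K^{-3}.
\]
Together with \eqref{tail} and \eqref{pair}, this implies $E|Q\setminus\mathcal G|\leq Cr^dK^{-\kappa}=CK^{-\kappa/2}$.

Fix a $d\times d$ matrix $\Gamma$ with $\|\Gamma\|\leq1$. Let $H(x)=x-\Gamma\Phi_n(x)$, and let $D$ be the closed ball of radius $2T$ about the origin. Let $D^*$ be the ball of radius $2T-1/K$ about $\Gamma\Phi_n(0)$. For $x\in\mathcal G\cap D^*$ we have $H(x)\in D$ and $|\det DH(x)|\geq(1-1/K)^d$. By \eqref{tail}, $D^*\subset Q$ with probability at least $1-C_Tr^{-\kappa}$. Therefore
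\[
E\int_{\mathcal G}I\{H(x)\in D\}|\det DH(x)|dx\geq|D|-C_T(K^{-1}+r^{-\kappa}+K^{-\kappa/2})\geq|D|-C_Te^{-cn},
\]
where $c=\kappa^2\ln(1/\varrho)/(2d)$. By Lemma \ref{l1}, the same integral over $\mathcal G^c$ has mean at most $C_Te^{-cn}$.

Let $U$ be the projection of $\mathcal B_n(T)$ on its first $d$ coordinates. Then $U\subset\mathcal G^c$ and $H(U)\subset D$, so that, uniformly in $\Gamma$,
\begin{equation}\label{vol}
E\int_U|\det(I_d-\Gamma D\Phi_n(x))|dx\leq C_Te^{-cn}.
\end{equation}
For any $d\times d$ matrix $W$, the Cauchy--Binet formula gives
\[
\det(I_d-\Gamma W)=\sum_{\#S=\#S'}(-1)^{\#S}\det\Gamma_{S,S'}\det W_{S',S},
\]
where $S,S'\subset\{1,\ldots,d\}$ and the empty minor is one. The minors of $\Gamma$ are linearly independent polynomials, since no two share a monomial. By equivalence of norms in finite dimension, there is a $c_d>0$ such that
\[
\int_{\|\Gamma\|\leq1}|\det(I_d-\Gamma W)|d\Gamma\geq c_d\Big\{\sum_{\#S=\#S'}(\det W_{S',S})^2\Big\}^{1/2}=c_d\det(I_d+W'W)^{1/2}.
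\]
For $W=D\Phi_n(x)$, the last factor is the volume element of the graph. Integrating \eqref{vol} over $\Gamma$ proves (iii).
\end{proof}

Now let $\{\bm x_t\}$ be any stationary solution, and fix $\eta>0$. For $z=(z_0,\ldots,z_n)\in\R^{(n+1)d}$, define $F_n(z)=(z_t-G_t(z_{t-1}))_{t=1}^n$. Then $F_n$ vanishes at $\bm x=(\bm x_0,\ldots,\bm x_n)$. Its derivative $\Lambda_n$ at $\bm x$ is given by
\[
(\Lambda_nz)_t=z_t-DG_t(\bm x_{t-1})z_{t-1},\qquad 1\leq t\leq n .
\]
Let $\Theta=e^{\eta n}$, and let $\mathcal A_n$ be the event on which $\max_{1\leq t\leq n}L_t\leq\Theta$ and
\begin{align}
\|w\|&\leq\Theta\|\Lambda_n'w\|\quad\text{for all }w\in\R^{nd},\label{cond1}\\
\|z\|&\leq\Theta\|\Lambda_nz\|\quad\text{for all }z\text{ with }z_0=z_n=0 .\label{cond2}
\end{align}
The next proof adapts the determinant argument of Craig and Simon (1983) for the density of states. It serves as an elementary substitute for the tempered estimates of Oseledets--Pesin theory.

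\begin{lemma}\label{l4}
It holds that $\liminf_{n\to\infty}P(\mathcal A_n^c)=0$.
\end{lemma}

\begin{proof}
Since $EL_t^{\kappa_0}<\infty$, we have $P(\max_{t\leq n}L_t>e^{\eta n})\to0$. Let $p_n$ be the probability that \eqref{cond1} or \eqref{cond2} fails. It suffices to show that $\sum_np_n/(n+1)<\infty$.

Fix $m$, and let $s_1,\ldots,s_{md}$ be the singular values of $\Lambda_m$. The last $md$ columns of $\Lambda_m$ form a triangular matrix with unit diagonal, so $\prod_is_i^2=\det(\Lambda_m\Lambda_m')\geq1$. With Hadamard's inequality, this gives
\begin{equation}\label{had}
\sum_i\ln^-s_i\leq\sum_i\ln^+s_i\leq\frac12\ln\det(I_{md}+\Lambda_m\Lambda_m')\leq\frac d2\sum_{t=1}^m\ln(2+L_t^2).
\end{equation}
Let $S_n$ be the number of $s_i$ less than $e^{-\eta n}$. Then $\eta\sum_{n\geq1}S_n\leq\sum_i\ln^-s_i$, and \eqref{had} yields $\sum_nES_n\leq Cm$.

For $n\leq m$, take $\lfloor(m+1)/(n+1)\rfloor$ disjoint blocks of $n+1$ consecutive times in $\{0,\ldots,m\}$. Let $N_1$ and $N_2$ be the numbers of blocks on which the shifted versions of \eqref{cond1} and \eqref{cond2} fail, respectively. Choose a violating vector in each such block, and extend it by zero.

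The $N_1$ vectors $w$ have disjoint supports, and so do their images under $\Lambda_m'$. Hence $\|\Lambda_m'w\|<e^{-\eta n}\|w\|$ for all nonzero $w$ in their span, and $N_1\leq S_n$ by the min-max principle. The $N_2$ vectors $z$ vanish at the ends of their blocks, so the same reasoning applies to them with $\Lambda_m$. As $\Lambda_m$ has a kernel of dimension $d$, it gives $N_2\leq S_n+d$. By stationarity,
\[
\sum_{n=1}^m\Big\lfloor\frac{m+1}{n+1}\Big\rfloor p_n\leq\sum_{n=1}^m(2ES_n+d)\leq Cm .
\]
Divide by $m$, and let $m\to\infty$ using Fatou's lemma.
\end{proof}

\begin{lemma}\label{l5}
For all $n$ larger than a nonrandom constant, the following holds on $\mathcal A_n$. The part of the graph of $\Phi_n$ within distance $e^{-5\eta n}$ of $(\bm x_0,\bm x_n)$ has $\mathcal H^d$-measure at least $e^{-10d\eta n}$.
\end{lemma}

\begin{proof}
On $\mathcal A_n$ we have $\|\Lambda_n\|\leq2\Theta$, and $DF_n$ is Lipschitz with constant $\Theta$. Write $\partial z=(z_0,z_n)$. If $z\in\ker\Lambda_n$ and $\bar z$ is $z$ with both ends set to zero, then \eqref{cond2} gives $\|\bar z\|\leq\Theta\|\Lambda_n(z-\bar z)\|\leq2\Theta^2\|\partial z\|$. Thus
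\begin{equation}\label{ker}
\|z\|\leq3\Theta^2\|\partial z\|\quad\text{for }z\in\ker\Lambda_n .
\end{equation}
In particular, $\mathcal W=\partial(\ker\Lambda_n)$ is a $d$-dimensional subspace of $\R^{2d}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and put $\widetilde\Lambda z=(\Lambda_nz,\Pi\partial z)\in\R^{nd}\times\mathcal W$.

Decompose an arbitrary $z$ as $z^0+z^\perp$, with $z^0\in\ker\Lambda_n$ and $z^\perp$ orthogonal to this kernel. By \eqref{cond1}, $\|z^\perp\|\leq\Theta\|\Lambda_nz\|$. By \eqref{ker} and $\partial z^0=\Pi\partial z^0$, we have $\|z^0\|\leq3\Theta^2(\|\Pi\partial z\|+\|z^\perp\|)$. Hence $\widetilde\Lambda$ is invertible, with $\|\widetilde\Lambda^{-1}\|\leq7\Theta^3$.

Let $\Theta\geq14$, and take $h\in\mathcal W$ with $\|h\|\leq\Theta^{-9}$. On the closed ball of radius $\Theta^{-5}$ about $\bm x$, consider the map
\[
z\mapsto z-\widetilde\Lambda^{-1}\big(F_n(z),\ \Pi\partial(z-\bm x)-h\big).
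\]
Its Lipschitz constant is at most $7\Theta^3\cdot\Theta\cdot\Theta^{-5}\leq1/2$, and it moves the center by at most $7\Theta^{-6}\leq\Theta^{-5}/2$. It therefore has a fixed point $z$ in this ball. Since $F_n(z)=0$, the point $\partial z$ lies on the graph of $\Phi_n$. It is within $\Theta^{-5}$ of $(\bm x_0,\bm x_n)$, and $\Pi\partial z=\Pi\partial\bm x+h$.

The image under $\Pi$ of the stated part of the graph thus contains a $d$-dimensional ball of radius $\Theta^{-9}$. Since $\Pi$ does not increase $\mathcal H^d$, the measure of that part is at least $\Theta^{-10d}$ for large $n$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.

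Borkovec, M. and C. Kl\"uppelberg (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. \emph{Annals of Applied Probability} 11, 1220--1241.

Bougerol, P. and N. Picard (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics} 52, 115--127.

Brofferio, S., H. Oppelmayer and T. Szarek (2024). Unique ergodicity for random noninvertible maps on an interval. arXiv:2401.12361.

Cline, D. B. H. and H. H. Pu (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. \emph{Annals of Applied Probability} 14, 1920--1949.

Craig, W. and B. Simon (1983). Log H\"older continuity of the integrated density of states for stochastic Jacobi matrices. \emph{Communications in Mathematical Physics} 90, 207--218.

Diaconis, P. and D. Freedman (1999). Iterated random functions. \emph{SIAM Review} 41, 45--76.

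Diebold, F. X., T. A. Gunther and A. S. Tay (1998). Evaluating density forecasts with applications to financial risk management. \emph{International Economic Review} 39, 863--883.

Doukhan, P. and L. Truquet (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.

Doukhan, P. and O. Wintenberger (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Processes and their Applications} 118, 1997--2013.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

Flandoli, F., B. Gess and M. Scheutzow (2017). Synchronization by noise. \emph{Probability Theory and Related Fields} 168, 511--556.

Fulton, W. (1998). \emph{Intersection Theory}, 2nd ed. Springer.

Gromov, M. (2003). On the entropy of holomorphic maps. \emph{L'Enseignement Math\'ematique} 49, 217--235.

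Hong, Y. and H. Li (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. \emph{Review of Financial Studies} 18, 37--84.

Kheifets, I. L. (2015). Specification tests for nonlinear dynamic models. \emph{Econometrics Journal} 18, 67--94.

Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. \emph{Journal of the Royal Statistical Society, Series B} 66, 63--78.

Ling, S. (2007). A double AR($p$) model: structure and estimation. \emph{Statistica Sinica} 17, 161--175.

Meyn, S. and R. L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

Newman, J. (2018). Necessary and sufficient conditions for stable synchronization in random dynamical systems. \emph{Ergodic Theory and Dynamical Systems} 38, 1857--1875.

Rosenblatt, M. (2009). A comment on a conjecture of N. Wiener. \emph{Statistics and Probability Letters} 79, 347--348.

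Wiener, N. (1958). \emph{Nonlinear Problems in Random Theory}. MIT Press.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.

Wu, W. B. and X. Shao (2004). Limit theorems for iterated random functions. \emph{Journal of Applied Probability} 41, 425--436.

Zhu, Q. and G. Li (2022). Quantile double autoregression. \emph{Econometric Theory} 38, 793--839. arXiv:1902.05813.

\endgroup
\end{document}
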